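\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\CF}{\mathcal{C}_{FR}}
\newcommand{\CP}{\mathcal{C}_{PIR}}
\allowdisplaybreaks

\title{The Trade-Off Between Download and Common Randomness in Symmetric PIR on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
Symmetric private information retrieval (SPIR) lets a user fetch one message so that no server learns which one, and the user learns nothing about the others. It consumes two resources: download, and randomness shared by the servers. When every server stores every message, one scheme minimizes both. We show that this fails on graph-replicated storage. We use the model of Meel and Ulukus with fully-replicated randomness, non-colluding servers, an honest user and arbitrarily long messages. For the subdivided star with $m\geq 8$ legs, we determine the least randomness as a function of the download, up to an additive constant, at every download exceeding the optimum by more than $5/(m-1)$ messages. The minimum randomness is $m/2+2\sqrt m+O(1)$ messages, whereas achieving the capacity requires at least $m-8$. On every graph, the minimum randomness is at least half of the optimal PIR download. The constant $1/2$ is best possible, and the resulting factor of two is asymptotically the largest on graphs whose capacity is achieved by a linear scheme. We also find the exact SPIR capacity and minimum randomness of every star, and give infinitely many trees whose SPIR and PIR capacities are equal. All converse bounds cover non-linear schemes.
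\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor,SJ17} hides the index of a requested message from each server. Its symmetric version, SPIR \cite{GIKM}, also hides the other messages from the user, and for this the servers need common randomness. Sun and Jafar \cite{SJspir} found a threshold behavior when $N$ servers all store the whole database. With less than $\frac1{N-1}$ symbols of randomness per message symbol, SPIR is impossible. With that amount, the capacity $1-\frac1N$ is already achievable. Thus, a larger download saves no randomness, and
\begin{align}\label{eq:identity}
\text{minimum randomness ratio}=\frac{1}{\text{capacity}}-1 .
\end{align}
A trade-off is known when a third resource is added, namely randomness that the user shares with the servers \cite{WU}.

In graph-replicated storage \cite{RTY,BU,SGT,KMMTU}, the servers are vertices and each message is an edge, stored at its two endpoints. Meel and Ulukus \cite{MU} studied SPIR on such systems. For randomness known to all servers, they converted PIR schemes with a symmetric retrieval property into SPIR schemes, proved nearly matching converses for paths and cycles, and solved the path on three vertices. On paths and cycles, both their achievable pairs and their converse pairs obey the relation in \eqref{eq:identity}. For stars, they built a separate scheme on the PIR scheme of Yao and Jafar \cite{YJ} and asked for a converse. They also stated that the SPIR capacity of every graph is strictly below its PIR capacity \cite[Eq.~(10)]{MU}. Further work on PIR over stars is surveyed in \cite{SK}.

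We ask how far the randomness in \cite{MU} can be reduced. On every graph, the randomness is at least half of the optimal PIR download. Subdivided stars meet this bound asymptotically, so \eqref{eq:identity} can fail by a factor of two. The saving is not available at capacity. Schemes that achieve the capacity of these trees need asymptotically twice the minimum randomness, and we find the curve between the two extremes up to an additive constant. We know of no earlier trade-off between these two resources for perfectly private SPIR with uncoded storage and no user-side randomness. The same tools show that the rate of the star scheme in \cite{MU} is optimal for every $N$, although its randomness ratio can be reduced from about $N$ to the optimal value of about $2\sqrt N$. They also give trees on which the strict inequality in \cite[Eq.~(10)]{MU} fails.

Our schemes deliberately download some symbols twice. No server can tell which of its symbols are repeated, and the repetitions need no fresh randomness. Masks that cancel in decoding go back to \cite{GIKM,SJspir}. Letting the user assign the masks privately is an idea of \cite{WU,MU}, which we use with random linear maps in place of permutations.

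Our main converse tool, Lemma~\ref{lem:layer}, is a relative of the inequality that describes layered regenerating codes \cite{layered}. That inequality was proved for linear codes in \cite{PK,EMT,Duursma}; see the recent work of Tian \cite{Tian} for general codes. We claim no novelty for it, and our multi-level argument is an entropic counterpart of the rank argument in \cite{PK}. The variant we need allows noisy observations and bounds a conditional entropy, so we prove it in full.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Sections~\ref{sec:ach} and \ref{sec:conv} develop the schemes and the converse bounds, which Section~\ref{sec:proofs} combines. Section~\ref{sec:concl} lists what remains open.

\section{System Model}\label{sec:model}
We follow the fully-replicated randomness model of \cite{MU}. Let $G$ be a connected simple graph with $N\geq3$ vertices and $K$ edges. The edges carry independent messages $\cw=\{W_1,\ldots,W_K\}$, each uniform on $\F_q^L$. Server $n$ holds the messages $\cw_n$ on its incident edges and the common randomness $\cR$. The user holds private randomness $\cq$. The variables $\cw,\cR,\cq$ are discrete and independent.

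To retrieve $W_k$, the user sends server $n$ a query $Q_n^{[k]}$ computed from $\cq$. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},\cw_n,\cR)$. Write $A^{[k]}$ for the tuple of all answers and $W_{\overline k}$ for the undesired messages. For all $n,k,k'$, an SPIR scheme satisfies
\begin{align}
(Q_n^{[k]},A_n^{[k]},\cw_n,\cR)&\sim(Q_n^{[k']},A_n^{[k']},\cw_n,\cR) &&\text{(user privacy)},\label{eq:up}\\
H(W_k|A^{[k]},\cq)&=0&&\text{(reliability)},\label{eq:rel}\\
I(W_{\overline k};A^{[k]}|\cq)&=0&&\text{(database privacy)}.\label{eq:dp}
\end{align}
A PIR scheme has no $\cR$ and need not satisfy \eqref{eq:dp}. We call an SPIR scheme \emph{linear} if $\cR$ is a uniform vector and each server returns a fixed number of linearly independent linear combinations of the symbols it holds.

\textit{Download and Randomness:} With entropies in $q$-ary units, let
\begin{align}
D=\frac1L\sum_n H(A_n^{[k]}),\qquad \rho=\frac{H(\cR)}{L}.
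\end{align}
The length $L$ is arbitrary and upload is not counted. The capacities $\CF(G)$ and $\CP(G)$ are the suprema of $1/D$ over SPIR and PIR schemes, respectively. The infimum of $\rho$ over all SPIR schemes is $\rho^*(G)$, which \cite{MU} denotes by $\rho^*_{total}(G)$.

\textit{Spiders:} All our examples are trees with a hub, called server $0$, and $m\ge2$ legs. Leg $j$ contains a server $u_j$ that shares $W_j$ with the hub. A \emph{short} leg contains nothing else. A \emph{long} leg has a second server $v_j$, which shares a further message $X_j$ with $u_j$. Any $W_j$ or $X_j$ may be desired. The star $\mathbb S_N$ has $N-1$ short legs. The \emph{subdivided star} $\mathbb T_m$ has $m$ long legs, and hence $2m+1$ servers.

\section{Main Results}\label{sec:results}
We begin with a bound for all graphs.

\begin{theorem}\label{thm:general}
Every graph $G$ satisfies
\begin{align}\label{eq:general}
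\rho^*(G)\geq\frac{1}{2\,\CP(G)}\geq\frac{1}{2\,\CF(G)}-\frac34 .
\end{align}
Moreover, every linear SPIR scheme with download $D$ can be replaced by one with the same download and $\rho\leq D-1$. Hence, if a linear scheme achieves $\CF(G)$, then $\CF(G)$ is achievable with $\rho\leq2\rho^*(G)+\frac12$.
\end{theorem}

\begin{remark}
Regular graphs have $\CP\leq\frac2N$ \cite{SGT}, and every graph has a linear SPIR scheme with $D=N$ \cite[Section~4.1]{MU}. Thus, $\frac N4\leq\rho^*\leq N-1$ for regular graphs. On complete graphs, the schemes of \cite{MU} use $\rho=\Theta(N^2)$.
\end{remark}

Our main result describes the trade-off on $\mathbb T_m$. Define
\begin{align}\label{eq:phi}
\varphi(c)=\begin{cases}
2+3c-\sqrt{9c^2+8c},&\frac12\leq c\leq\frac87,\\[2pt]
1-\frac c8,&\frac87\leq c\leq\frac43,\\[2pt]
\frac12\big(3+c-\sqrt{c^2+4c}\big),&c\geq\frac43,
\end{cases}
\end{align}
and
\begin{align}
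F_m(c)=\min_{1/2\leq\gamma\leq c}\ \big(m\varphi(\gamma)+\gamma\big).
\end{align}
The function $\varphi$ is convex and continuously differentiable. It decreases strictly from $\varphi(\frac12)=1$ to the limit $\frac12$, with $\varphi'(\frac12)=-\frac25$ and $\varphi(\frac43)=\frac56$.

\begin{theorem}\label{thm:tradeoff}
Let $m\geq8$. If an SPIR scheme on $\mathbb T_m$ has $D\leq m+c$, then $c\geq\frac12$ and
\begin{align}
\rho\geq F_m(c)-6 .
\end{align}
For every $c>\frac12+\frac5{m-1}$, there is a linear SPIR scheme on $\mathbb T_m$ with $D\leq m+c$ and
\begin{align}
\rho\leq F_m(c)+2 .
\end{align}
\end{theorem}

In particular, for fixed $c>\frac12$, the least randomness at download $m+c$ is $m\varphi(c)+O(1)$ as $m\to\infty$. The two ends of the curve are as follows.

\begin{corollary}\label{cor:ends}
For $m\geq8$,
\begin{align}
m+\frac12\leq\frac1{\CP(\mathbb T_m)}&\leq\frac1{\CF(\mathbb T_m)}\leq m+\frac12+\frac5{m-1},\label{eq:capT}\\
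\frac m2+2\sqrt{m+1}-8&\leq\rho^*(\mathbb T_m)\leq\frac m2+2\sqrt{m+1}.\label{eq:rhoT}
\end{align}
For every $\eta\geq0$, an SPIR scheme with $D\leq1/\CF(\mathbb T_m)+\eta$ has
\begin{align}\label{eq:nearcap}
\rho\geq\Big(1-\frac{2\eta}5\Big)m-8 .
\end{align}
\end{corollary}

\begin{remark}
For $m\geq43$, no sequence of schemes approaches both $\CF(\mathbb T_m)$ and $\rho^*(\mathbb T_m)$. Letting $m\to\infty$ shows that the factors of $2$ in Theorem~\ref{thm:general} cannot be lowered. The trade-off is lopsided: the randomness is asymptotically halved at the price of about $\sqrt m$ extra messages of download, which is a vanishing fraction of $D$.
\end{remark}

Stars, by contrast, have no trade-off.

\begin{theorem}\label{thm:star}
For every $N\geq3$,
\begin{align}\label{eq:star}
\frac1{\CF(\mathbb S_N)}=1+\rho^*(\mathbb S_N)=\min_{t\in\{2,\ldots,N-1\}}\frac{(N-1)(N-2)+Nt(t-1)}{t(N+t-3)},
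\end{align}
and one scheme attains both optima.
\end{theorem}

\begin{remark}
The minimum in \eqref{eq:star} is $2\sqrt N+O(1)$. This download was achieved in \cite[Section~5.1.2]{MU} with $\rho=(1-o(1))N$, and shown there to be optimal for $N=3$. What is new is the converse for $N\geq4$ and the optimal randomness.
\end{remark}

Finally, database privacy can cost no download at all.

\begin{theorem}\label{thm:free}
Let $G$ be the spider with four short legs and $\ell\geq8$ long legs. Then
\begin{align}
\CF(G)=\CP(G)=\frac{5}{5\ell+12}.
\end{align}
\end{theorem}

\section{SPIR Schemes from Redundant PIR Schemes}\label{sec:ach}

\subsection{Common Randomness Assignment}
We work over a finite extension $\F$ of $\F_q$ and count lengths in symbols of $\F$. This changes neither $D$ nor $\rho$. In this section, a PIR scheme has server $n$ return a fixed number $d_n$ of linear combinations of its message symbols, some of which may be zero. Let $d=\sum_nd_n$, let $\bm b\in\F^d$ be the vector of all answers, and let $V_n\subseteq\F^d$ be the coordinate subspace of server $n$. Once $k$ and $\cq$ are fixed, each $\bm\lambda\in\F^d$ defines a linear function $\bm\lambda^\top\bm b$ of the messages.

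\begin{lemma}\label{lem:mask}
Suppose that for every $k$ and every value of $\cq$ there is a subspace $\Lambda\subseteq\F^d$ of dimension at least $d-s$ such that
\begin{enumerate}
\item[(i)] the functions $\bm\lambda^\top\bm b$ with $\bm\lambda\in\Lambda$ are exactly the linear functions of $W_k$;
\item[(ii)] $\Lambda\cap V_n=\{0\}$ for every $n$.
\end{enumerate}
Then there is a linear SPIR scheme with $D=d/L$ and $\rho=s/L$.
\end{lemma}

\begin{Proof}
Let $\cR$ be uniform on $\F^s$. The user picks an $s\times d$ matrix with kernel $\Lambda$ and multiplies it on the left by an independent, uniformly random invertible matrix. Call the product $M$, and let $M_n$ be its block of columns for server $n$. Server $n$ receives its PIR query and $M_n$, and adds $M_n^\top\cR$ to its PIR answer.

\textit{User Privacy:} By (ii), $M_n$ has full column rank. It is therefore uniform among such matrices, whatever $k$ and the PIR queries are. So the law of the enlarged query does not depend on $k$.

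\textit{Reliability and Database Privacy:} The vector $M^\top\cR$ is uniform on $\Lambda^\perp$. Given the messages and the user's randomness, the answer vector is thus uniform on the coset $\bm b+\Lambda^\perp$. By (i), this coset and $W_k$ determine each other.
\end{Proof}

Linear dependencies among the PIR answers make room for such a subspace. Define
\begin{align}
Z=\{\bm\lambda:\bm\lambda^\top\bm b\equiv0\},\qquad P=\{\bm\lambda:\bm\lambda^\top\bm b\text{ depends only on }W_k\}\supseteq Z.
\end{align}

\begin{lemma}\label{lem:red}
Let $r\geq\delta\geq0$ be integers and let $|\F|>(N+1)\delta$. Suppose that $\dim Z\geq r$ and $\dim(P\cap V_n)\leq\delta$ for all $n$, $k$ and values of $\cq$. Then there is a linear SPIR scheme with
\begin{align}
D=\frac dL,\qquad\rho=\frac{d-L-(r-\delta)}{L}.
\end{align}
\end{lemma}

\begin{Proof}
Reliability gives $\dim P=L+\dim Z$. We seek a linear map $P\to\F^\delta$ that is surjective on $Z$ and injective on each $P\cap V_n$. Each of these $N+1$ conditions holds outside the zero set of a non-zero minor, which has degree at most $\delta$ in the entries of the map. The product of these minors has degree less than $|\F|$, so such a map exists. Its kernel $\Lambda$ satisfies (ii). It also satisfies $\Lambda+Z=P$, which gives (i). Since $\dim\Lambda\geq L+r-\delta$, Lemma~\ref{lem:mask} applies.
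\end{Proof}

The PIR schemes below work over every field, so the condition on $|\F|$ can always be met.

\subsection{A PIR Scheme on Spiders}\label{sec:spider}
We first show the source of the redundancy in a small case.

\begin{example}
Take $\mathbb T_4$ with $L=4$, and write $a_i,b_i,c_i,d_i$ for the privately permuted symbols of $W_1,\ldots,W_4$. The hub returns
\[a_1+b_1,\quad a_2+c_1,\quad a_3+d_1,\quad b_2+c_2,\quad b_3+d_2,\quad c_3+d_3.\]
Table~\ref{tab:ex} gives the answers of legs $1$ and $2$. Legs $3$ and $4$ act like leg $2$, with $c_1$ and $d_1$ in place of $b_1$. Every leg that does not hold the desired message repeats a symbol. Lemma~\ref{lem:red} applies with $d=22$, $r=3$ and $\delta=2$, and gives $\rho=\frac{17}4<D-1$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
desired&$u_1$&$v_1$&$u_2$&$v_2$\\
\midrule
$W_1$&$X_1(1)+a_4$&$X_1(1)$&$X_2(1)+b_1$&$X_2(1)$\\
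&$X_1(2)$&$X_1(2)$&$X_2(2)$&$X_2(2)$\\
\midrule
$X_1$&$X_1(1)+a_1$&$X_1(3)$&$X_2(1)+b_1$&$X_2(1)$\\
&$X_1(2)$&$X_1(4)$&$X_2(2)$&$X_2(2)$\\
\bottomrule
\end{tabular}
\caption{PIR answers of two legs of $\mathbb T_4$.}\label{tab:ex}
\end{table}

The general scheme is specified by a multiset of non-empty subsets of $[m]=\{1,\ldots,m\}$, called \emph{rows}, and by non-negative integers $x_j,y_j,z_j$. Leg $j$ lies in exactly $L-x_j$ rows, and shares at most $y_j\leq x_j$ rows with any other leg. Short legs have $z_j=0$, and long legs satisfy
\begin{align}\label{eq:legcond}
2x_j+z_j\leq L,\qquad x_j+y_j+2z_j\leq L .
\end{align}

\textit{Index Permutation:} The user permutes the symbols of each message uniformly, independently and privately.

\textit{Query Generation:} For each row, the hub is asked for a sum containing one symbol of $W_j$ for every $j$ in the row. No symbol is used twice. We call the $L-x_j$ symbols of $W_j$ used here its \emph{hub symbols}.

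For each leg, the user selects a list $w_{j,1},\ldots,w_{j,x_j}$ of distinct symbols of $W_j$. On a short leg, $u_j$ is asked for this list. On a long leg, $u_j$ is asked for
\begin{align}
X_j(i)+w_{j,i}\quad(1\leq i\leq x_j),\qquad X_j(i)\quad(x_j<i\leq x_j+z_j),
\end{align}
and $v_j$ is asked for $L-x_j-z_j$ distinct symbols of $X_j$. The selections obey the following rules, where clauses about $v_j$ apply to long legs only.
\begin{itemize}
\item If $W_j$ is desired, the list consists of the non-hub symbols, and the answer of $v_j$ includes $X_j(1),\ldots,X_j(x_j)$.
\item If $X_j$ is desired, the list consists of hub symbols, and $v_j$ returns $X_j(i)$ for $i>x_j+z_j$.
\item If $W_k$ or $X_k$ is desired with $k\neq j$, the first $y_j$ list entries include all hub symbols of $W_j$ in rows containing $k$. The answer of $v_j$ includes $X_j(i)$ for $i\leq y_j$ and for $x_j<i\leq x_j+z_j$.
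\end{itemize}
These selections are possible by \eqref{eq:legcond}.

\textit{Reliability:} Suppose $W_k$ or $X_k$ is desired. Every other leg $j$ reveals its first $y_j$ list entries. Subtracting these from the rows containing $k$ yields all hub symbols of $W_k$. If $W_k$ is desired, leg $k$ supplies its remaining symbols. If $X_k$ is desired, the user removes the known hub symbols from the answer of $u_k$, and $v_k$ supplies the rest of $X_k$.

\textit{User Privacy:} A query consists of one list of distinct positions for each stored message, and the lengths of the lists are fixed. The permutations make these lists uniform and independent, whichever message is desired.

\textit{Download and Redundancy:} The hub returns one symbol per row, a short leg returns $x_j$ symbols, and a long leg returns $L$ symbols. No server uses a message symbol twice, so the symbols of each server are linearly independent. Each leg $j\neq k$ delivers $z_j$ symbols twice. Hence,
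\begin{align}\label{eq:count}
\dim(P\cap V_n)\leq L,\qquad\dim Z\geq\sum_{j\neq k}z_j .
\end{align}

\section{Converse Bounds}\label{sec:conv}
Write $\hH(\cdot)=H(\cdot|\cR,\cq)/L$, and define conditional versions and $\hI$ in the same way. By \eqref{eq:up} and the independence of $\cq$ from $(\cw,\cR)$, the entropy of a single answer given $\cq$ and any set of messages does not depend on the desired index. The same is true when we also condition on $\cR$. We omit the index from such terms.

The first lemma collects steps used in \cite{SJspir} and \cite[Section~5.2]{MU}.

\begin{lemma}\label{lem:basic}
For every SPIR scheme, message $W_k$ and server $n$,
\begin{align}\label{eq:basic}
\min\{\rho,D-1\}\geq\hH(A_n)+\hH(A^{[k]}|A_n^{[k]},W_k)\geq\hH(A^{[k]}|W_k).
\end{align}
\end{lemma}

\begin{Proof}
Let $h=H(A^{[k]}|W_k,\cq)$. By \eqref{eq:rel}, $h=H(A^{[k]}|\cq)-L\leq(D-1)L$. By \eqref{eq:rel} and \eqref{eq:dp}, $I(W_{\overline k};A^{[k]}|W_k,\cq)=0$, so $h=H(A^{[k]}|\cw,\cq)\leq H(\cR)$. Next,
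\begin{align}
h=H(A_n|W_k,\cq)+H(A^{[k]}|A_n^{[k]},W_k,\cq).
\end{align}
Evaluating the first term at a desired index other than $k$, we see from \eqref{eq:dp} that it equals $H(A_n|\cq)$. Conditioning both terms on $\cR$ gives the first inequality. The second follows from the chain rule.
\end{Proof}

The next lemma is a statement about random variables only.

\begin{lemma}\label{lem:layer}
Let $W_1,\ldots,W_m$ be independent finite random variables, each of entropy one in some unit, with $m\geq 2$. Let $A$ be a function of them. For $k,j\in[m]$, let $S_{k,j}$ be the output of a finite channel with input $W_j$, all channels having independent noise. Put $S_k=(S_{k,1},\ldots,S_{k,m})$, and assume that $H(W_k|A,S_k)=0$ for every $k$. Let
\begin{align}\label{eq:xyg}
x=\frac1m\sum_kI(W_k;S_{k,k}),\quad y=\frac{\sum_{j\neq k}I(W_j;S_{k,j})}{m(m-1)},\quad g=\frac1m\sum_kH(A|W_k,S_k),
\end{align}
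where the middle sum is over ordered pairs, and let $\gamma=g+1-x$. Then, for $t=0,1,\ldots,m$,
\begin{align}\label{eq:layer}
t(t+1)\gamma+m(m-1)y\geq2tm(1-x).
\end{align}
\end{lemma}

\begin{Proof}
The case $t=0$ is trivial. Write $x_k,y_{k,j},g_k$ for the summands in \eqref{eq:xyg}, and let $B_k=(S_{k,1},\ldots,S_{k,k-1})$.

We construct auxiliary variables $Y^i=(Y_1^i,\ldots,Y_m^i)$, starting from a constant $Y^0$. For $i\geq1$, generate $Y_j^i$ from $W_j$ with fresh noise, using as the channel the conditional law of $(A,W_{>j},Y^{i-1})$ given $W_j$. The groups consisting of $W_j$, all $S_{k,j}$ and all $Y_j^i$ are independent across $j$. For $T=W_j$ or $T=S_{k,j}$, both $Y_j^i$ and $(A,W_{>j},Y^{i-1})$ are independent of $T$ given $W_j$. Therefore,
\begin{align}\label{eq:copy}
H(T|Y_j^i)=H(T|A,W_{>j},Y^{i-1}).
\end{align}
Define $h_j^i=H(W_j|Y_j^i)$, so that $h_j^0=1$, and
\begin{align}
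\Delta_k^i=I(B_k;A|W_{\geq k},Y^{i-1})=H(B_k|Y^{i-1})-H(B_k|A,W_{\geq k},Y^{i-1})\geq0 .
\end{align}
We bound the sum of these terms from above, and each term from below in two ways.

\textit{Upper Bound:} For $j<k$, the variables $S_{k,j+1},\ldots,S_{k,k-1}$ are generated from $W_{>j}$ with independent noise, so they can be added to the conditioning in \eqref{eq:copy}. Thus,
\begin{align}
H(B_k|Y^i)&=\sum_{j<k}H(S_{k,j}|A,W_{>j},Y^{i-1})\\
&\leq\sum_{j<k}H(S_{k,j}|A,W_{\geq k},S_{k,j+1},\ldots,S_{k,k-1},Y^{i-1})\\
&=H(B_k|Y^{i-1})-\Delta_k^i .
\end{align}
Telescoping and data processing give
\begin{align}\label{eq:budget}
\sum_{i=1}^t\Delta_k^i\leq I(B_k;Y^t)\leq\sum_{j<k}y_{k,j}.
\end{align}

\textit{First Lower Bound:} Let $C=(A,W_{>k},Y^{i-1})$. The variables $S_{k,j}$ with $j>k$ add nothing to $C$, so $H(W_k|C,B_k,S_{k,k})=0$. By \eqref{eq:copy},
\begin{align}\label{eq:low1}
h_k^i=H(W_k|C)=I(W_k;B_k|C)+I(W_k;S_{k,k}|C,B_k)\leq\Delta_k^i+x_k .
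\end{align}
For the first term we used $H(B_k|C)\leq H(B_k|Y^{i-1})$. For the second we used $H(S_{k,k}|W_k,C,B_k)=H(S_{k,k}|W_k)$.

\textit{Second Lower Bound:} By \eqref{eq:copy} and the chain rule,
\begin{align}
\sum_{j<k}(h_j^{i-1}-h_j^i)&=H(W_{<k}|W_{\geq k},Y^{i-1})-H(W_{<k}|A,W_{\geq k},Y^{i-1})\\
&=H(A|W_{\geq k},Y^{i-1})\\
&\leq\Delta_k^i+H(A|B_k,W_{\geq k})\ \leq\ \Delta_k^i+g_k,\label{eq:low2}
\end{align}
where the last step uses $H(A|B_k,W_{\geq k})=H(A|S_k,W_{\geq k})$.

\textit{Combination:} For $s\in[t]$, put $k_s=m-t+s$. Sum \eqref{eq:low2} over $i\leq s$ with $k=k_s$, and bound each remaining $h_j^s$ by \eqref{eq:low1}. This gives
\begin{align}
\sum_{j<k_s}(1-x_j)\leq s\,g_{k_s}+\sum_{i\leq s}\Delta_{k_s}^i+\sum_{j<k_s}\Delta_j^s .
\end{align}
A term $\Delta_k^i$ in the first sum on the right has $k-i\geq m-t$, while a term in the second has $k-i<m-t$. So no term occurs twice as $s$ ranges over $[t]$, and \eqref{eq:budget} yields
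\begin{align}
\sum_{s=1}^t\sum_{j<k_s}(1-x_j)\leq\sum_{s=1}^ts\,g_{k_s}+\sum_{1\leq j<k\leq m}y_{k,j}.
\end{align}
This holds for every ordering of $[m]$. Averaging over the orderings gives
\begin{align}
\left(tm-\binom{t+1}2\right)(1-x)\leq\binom{t+1}2g+\binom m2y,
\end{align}
which is \eqref{eq:layer}.
\end{Proof}

Now consider a scheme on a spider. Let $S_{k,j}$ be the answers of leg $j$ when $W_k$ is desired. Define $x,y,g,\gamma$ as in Lemma~\ref{lem:layer}, with $\hH,\hI$ in place of $H,I$ and with $A_0^{[k]}$ in place of $A$.

\begin{lemma}\label{lem:spider}
If the scheme satisfies \eqref{eq:up} and $\hH(W_k|A^{[k]})=0$ for all $k\in[m]$, then \eqref{eq:layer} holds and $\gamma\leq\hH(A_0)$.
\end{lemma}

\begin{Proof}
By \eqref{eq:up}, the law of the hub's query and its answer function are the same for all $k$. Draw and fix this query and $\cR$. The hub's answer is then one function $A$ of $W_1,\ldots,W_m$. For each $k$, draw and fix a value of $\cq$ conditioned on $Q_0^{[k]}$ being the chosen query. Now $S_{k,j}$ is the output of a channel with input $W_j$, with noise $X_j$ on a long leg and no noise on a short leg.

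Each hypothesis and each summand in Lemma~\ref{lem:layer} involves a single $k$, so we may use independent copies of the noise for different $k$. The lemma therefore applies. Its conclusion is linear in $x,y,g$, so averaging over the fixed values gives \eqref{eq:layer}. Finally,
\begin{align}
\hH(A_0)\geq\hH(A_0^{[k]}|S_k)=\hH(A_0^{[k]}|W_k,S_k)+\hH(W_k|S_{k,k}),
\end{align}
and the average of the right side over $k$ is $\gamma$.
\end{Proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}
We expand the answers in two opposite orders, as \cite{MU} does for paths. Number the servers $1,\ldots,N$. Let $\cw_n^-$ and $\cw_n^+$ be the messages that $n$ shares with earlier and later servers, respectively. Apply Lemma~\ref{lem:basic} to server $1$ and a message that it stores. Use the chain rule, and condition the $n$th term on all messages of the earlier servers. This, and the same argument in reverse order, give
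\begin{align}
\rho\geq\sum_n\hH(A_n|\cw_n^-),\qquad\rho\geq\sum_n\hH(A_n|\cw_n^+).
\end{align}
By independence, $\hI(A_n;\cw_n^-)\leq\hI(A_n;\cw_n^-|\cw_n^+)=\hH(A_n|\cw_n^+)$. Adding the two bounds therefore gives $2\rho\geq\sum_n\hH(A_n)$. It remains to check that
\begin{align}\label{eq:fix}
\sum_n\hH(A_n)\geq\frac1{\CP(G)} .
\end{align}
Fix a value $r_0$ of $\cR$ for which $\sum_nH(A_n|\cq,\cR=r_0)$ is at most its average. This gives a PIR scheme. Run it independently on $b$ blocks. Let server $n$ send only the position $J_n$ of its answer in the list of possible answers, sorted by decreasing probability given its queries. Then $\mathbb E\log J_n\leq bH(A_n|\cq,\cR=r_0)$. Since $J_n\leq q^{bKL}$, comparison with the distribution proportional to $1/j$ gives $H(J_n)\leq\mathbb E\log J_n+O(\log b)$. Letting $b\to\infty$ proves \eqref{eq:fix} and the first inequality in \eqref{eq:general}. It also shows that $\CF\leq\CP$.

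The second inequality uses a standard padding argument (cf.\ \cite{NP}). Put an independent uniform pad for each message into $\cR$, and run any PIR scheme on the padded messages. All servers know the pads, so the desired pad can be fetched with the SPIR scheme of \cite{SJspir}, whose rate is $1-\frac1N$. Here we first repeat the PIR scheme so that $N-1$ divides $L$. The other pads stay secret, which gives \eqref{eq:dp}. Hence, $1/\CF\leq1/\CP+\frac N{N-1}\leq1/\CP+\frac32$.

Finally, take a linear SPIR scheme and set $\cR=0$ to obtain a PIR scheme. Let $\Lambda$ consist of the combinations of the original answers in which $\cR$ cancels. Reliability and database privacy give condition (i) of Lemma~\ref{lem:mask}, and so $\dim\Lambda\geq L$. A non-zero element of $\Lambda\cap V_n$ would let the answer of server $n$ alone reveal a non-zero function of $W_k$. The same query occurs with positive probability when another message is desired, contradicting \eqref{eq:dp}. So (ii) holds, and Lemma~\ref{lem:mask} applies with $s=d-L$. If $D=1/\CF$, then $D-1\leq2\rho^*+\frac12$ by \eqref{eq:general}.

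\subsection{Proof of Theorem~\ref{thm:tradeoff}}
For $c\geq\frac12$, let $a_c\in(0,\frac12]$ be the smaller root of $(1-a)^2=ca$, and let
\begin{align}
\psi_c(x)=\frac12\Big(1+x+\frac{(1-x)^2}{c}\Big).
\end{align}

\begin{lemma}\label{lem:phi}
We have $\varphi(c)=\min_{x\geq a_c}\max\{\psi_c(x),2x\}$, and the minimum is attained at some $x\leq\frac12$. If $c\geq\frac43$, then also $\varphi(c)=\min_{x\geq a_c}\psi_c(x)=\frac12+a_c$.
\end{lemma}

\begin{Proof}
Note that $\psi_c(a_c)=\frac12+a_c\geq2a_c$ and $\psi_c(\frac12)\leq1$. The latter shows that $x>\frac12$ is never optimal. The parabola $\psi_c$ has its vertex at $x_0=1-\frac c2$, and $x_0\leq a_c$ exactly when $c\geq\frac43$. In that case, both functions increase on $[a_c,\infty)$ and the minimum is at $a_c$. If $\frac87\leq c\leq\frac43$, then $\psi_c(x_0)=1-\frac c8\geq2x_0$ and the minimum is at $x_0$. If $c<\frac87$, the decreasing function $\psi_c$ crosses $2x$ in $[a_c,x_0]$. The minimum is at the crossing, which is the smaller root of $(1-x)^2=c(3x-1)$. These three values are those in \eqref{eq:phi}.
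\end{Proof}

\subsubsection{Converse}
For each leg, define
\begin{align}
\alpha_j=\hH(A_{u_j}|W_j),\quad\beta_j=\hH(A_{v_j}),\quad\mu_j=\hH(A_{u_j}|X_j),\quad\varepsilon_j=\hH(A_{u_j})+\beta_j-1 .
\end{align}
None of these depends on the desired message. When $X_j$ is desired and all other messages are given, the answers of leg $j$ determine $X_j$. Hence, $\alpha_j+\beta_j\geq1$ and $\varepsilon_j\geq0$. Given $(\cR,\cq)$, the answer of $v_j$ is a function of $X_j$. So, for all $k$ and $j$,
\begin{align}
\hH(S_{k,j})&\geq\hI(W_j;S_{k,j})+\alpha_j,\label{eq:l1}\\
\hH(S_{k,j})&\geq\beta_j+\mu_j,\label{eq:l2}\\
\hI(W_j;S_{k,j})&\leq\hI(W_j;S_{k,j}|X_j)=\mu_j\leq1+\varepsilon_j-\beta_j,\label{eq:l3}\\
\hI(W_j;S_{k,j})&\leq\hH(A_{u_j})-\alpha_j+\beta_j\leq\varepsilon_j+\beta_j.\label{eq:l4}
\end{align}
Let $\beta,\mu,\varepsilon$ be the averages over $j$, and let $e$ be the average of $\hH(S_{k,j})$ over pairs with $j\neq k$. From \eqref{eq:l3} and \eqref{eq:l4}, we get $\mu\geq\max\{x,y\}$, $\beta\geq x-\varepsilon$ and $x\leq\frac12+\varepsilon$. Then \eqref{eq:l1} and \eqref{eq:l2} give
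\begin{align}\label{eq:e}
2e\geq1+y+\max\{x,y\},\qquad e\geq2x-\varepsilon .
\end{align}

\textit{Download:} By Lemma~\ref{lem:spider}, $D\geq\gamma+m(1+\varepsilon)$. Since $\gamma\geq1-x\geq\frac12-\varepsilon$,
\begin{align}\label{eq:c}
c\geq\gamma+m\varepsilon\geq\frac12 .
\end{align}
We have not yet used database privacy, so \eqref{eq:c} holds for PIR schemes too.

\textit{Randomness:} Different legs have independent answers given $(\cR,\cq)$. Expanding the last term of \eqref{eq:basic} with the legs first, and averaging over $k$, gives
\begin{align}\label{eq:rhoe}
\rho\geq(m-1)e+g .
\end{align}

\textit{Optimization:} We first claim that
\begin{align}\label{eq:quad}
(1-x)^2\leq\gamma\Big(y+\frac1m\Big).
\end{align}
This is clear if $x=1$. Otherwise, put $\tau=m(1-x)/\gamma\in(0,m]$ and $t=\lfloor\tau\rfloor$. By \eqref{eq:layer} and $(\tau-t)^2\leq\tau-t$,
\begin{align}
m^2y\geq\gamma(2t\tau-t^2-t)\geq\gamma(\tau^2-\tau)\geq\frac{m^2(1-x)^2}{\gamma}-m,
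\end{align}
which proves the claim.

Let $c'=\max\{\gamma,\min\{c,\frac43\}\}$. Then $c'\in[\frac12,c]$ and $\gamma\leq c'\leq\gamma+\frac43$. By \eqref{eq:quad}, $y+\frac1m\geq(1-x)^2/c'$. With $x'=\max\{x,a_{c'}\}$, we have
\begin{align}\label{eq:two}
e+\frac1m\geq\psi_{c'}(x'),\qquad e+\frac1m+\varepsilon\geq2x' .
\end{align}
For $x\geq a_{c'}$, this is immediate from \eqref{eq:e}. For $x<a_{c'}$, we have $y+\frac1m\geq a_{c'}$, so \eqref{eq:e} gives $e+\frac1m\geq\frac12+a_{c'}=\psi_{c'}(a_{c'})\geq2a_{c'}$.

If $c\geq\frac43$, then $c'\geq\frac43$, and the first inequality in \eqref{eq:two} with Lemma~\ref{lem:phi} gives $e\geq\varphi(c')-\frac1m$. If $c<\frac43$, then $\varepsilon\leq\frac4{3m}$ by \eqref{eq:c}, and the two inequalities together give $e\geq\varphi(c')-\frac7{3m}$. In both cases, $g\geq\gamma-1\geq c'-\frac73$. Substituting in \eqref{eq:rhoe} and using $\varphi\leq1$,
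\begin{align}
\rho\geq m\varphi(c')+c'-1-\frac73-\frac73\geq F_m(c)-6 .
\end{align}

\subsubsection{Achievability}
Let $c_0=\frac12+\frac5{m-1}<\frac43$ and $c>c_0$. Convexity on $[\frac12,\frac43]$ gives $\varphi(c_0)\leq1-\frac1{m-1}$. If the minimizer defining $F_m(c)$ is below $c_0$, raising it to $c_0$ increases the objective by less than $1$. By continuity, there is thus a $\gamma\in(c_0,c)$ such that $\Phi=\varphi(\gamma)$ satisfies
\begin{align}\label{eq:strict}
\gamma<c,\qquad m\Phi+\gamma<F_m(c)+1,\qquad(m-1)(1-\Phi)>1 .
\end{align}
By Lemma~\ref{lem:phi}, there are numbers $0<y\leq x\leq\frac12$ with
\begin{align}\label{eq:param}
\gamma=\frac{(1-x)^2}{y},\qquad\Phi=\max\Big\{\frac{1+x+y}2,\,2x\Big\}.
\end{align}
The inequalities \eqref{eq:strict} are strict. So we may take $x,y$ rational, with $\gamma,\Phi$ redefined by \eqref{eq:param}.

Let $\pi=y/(1-x)\leq1$. For each non-empty $T\subseteq[m]$, take $L\gamma\pi^{|T|}(1-\pi)^{m-|T|}$ copies of the row $T$, where $L$ is chosen to clear all denominators. There are at most $\gamma L$ rows. Each leg lies in $L\gamma\pi=(1-x)L$ rows, and two legs share $L\gamma\pi^2=yL$ rows. Set $x_j=xL$, $y_j=yL$ and $z_j=(1-\Phi)L$. The definition of $\Phi$ gives \eqref{eq:legcond}.

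The scheme of Section~\ref{sec:spider} then has $d\leq(m+\gamma)L$. By \eqref{eq:count} and \eqref{eq:strict}, Lemma~\ref{lem:red} applies with $\delta=L$ and $r=(m-1)(1-\Phi)L$. We obtain $D\leq m+c$ and
\begin{align}
\rho\leq m+\gamma-(m-1)(1-\Phi)=m\Phi+\gamma+1-\Phi\leq F_m(c)+2 .
\end{align}

\subsubsection{Proof of Corollary~\ref{cor:ends}}
The bounds \eqref{eq:capT} follow from \eqref{eq:c}, from $\CF\leq\CP$, and from letting $c$ decrease to $c_0$. For $\gamma\geq\frac43$, put $a=a_\gamma\in(0,\frac13]$. Then
\begin{align}
m\varphi(\gamma)+\gamma=\frac m2+(m+1)a+\frac1a-2 ,
\end{align}
which is stationary at $a=1/\sqrt{m+1}\leq\frac13$. By convexity, the least value of $F_m$ is $\frac m2+2\sqrt{m+1}-2$, reached at $c=\sqrt m+O(1)$. This gives \eqref{eq:rhoT}. Finally, the tangent bound $\varphi(\gamma)\geq1-\frac25(\gamma-\frac12)$ gives
\begin{align}
F_m(c_0+\eta)\geq m-\frac{2m}{m-1}-\frac{2\eta m}5+\frac12\geq\Big(1-\frac{2\eta}5\Big)m-2,
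\end{align}
and \eqref{eq:nearcap} follows from Theorem~\ref{thm:tradeoff}.

\subsection{Proof of Theorem~\ref{thm:star}}
Let $m=N-1$, and define
\begin{align}
\gamma_t=\frac{m(m-1)}{t(m+t-2)},\qquad p_t=\frac{t-1}{m+t-2}.
\end{align}
The expression minimized in \eqref{eq:star} is $\gamma_t+(m+1)p_t$.

\textit{Converse:} All legs are short, so $x=y=p$, where $p$ is the average of $\hH(A_{u_j})$. Apply Lemma~\ref{lem:basic} with $n=u_k$, and average over $k$. This gives $\min\{\rho,D-1\}\geq mp+g$, that is,
\begin{align}\label{eq:starlow}
\min\{1+\rho,D\}\geq\gamma+(m+1)p .
\end{align}
By Lemma~\ref{lem:spider}, for $t\in[m]$,
\begin{align}\label{eq:lines}
\gamma+\sigma_tp\geq\frac{2m}{t+1},\qquad\text{where }\sigma_t=\frac{m(m-1+2t)}{t(t+1)} .
\end{align}
Substitution shows that inequalities $t-1$ and $t$ are both tight at $(\gamma_t,p_t)$. Since $\sigma_1\geq m+1>\sigma_m$, some $t\in\{2,\ldots,m\}$ has $\sigma_{t-1}\geq m+1>\sigma_t$. A convex combination of these two inequalities gives $\gamma+(m+1)p\geq\gamma_t+(m+1)p_t$. With \eqref{eq:starlow}, this proves both lower bounds.

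\textit{Achievability:} Fix $t\in\{2,\ldots,m\}$ and take all $t$-subsets of $[m]$ as rows, with $x_j=y_j=\binom{m-2}{t-2}$ and $L=\binom{m-1}{t-1}+\binom{m-2}{t-2}$. This is the PIR scheme of \cite{YJ}. It has $\gamma_tL$ rows and $x_j=p_tL$. Append $p_tL$ zero symbols to the hub's answer. Every row contains an undesired symbol that no other row uses, so $P\cap V_0$ is spanned by the appended coordinates. Each leaf returns only $p_tL$ symbols. Lemma~\ref{lem:red} therefore applies with $r=\delta=p_tL$, and gives $D=1+\rho=\gamma_t+(m+1)p_t$.

\subsection{Proof of Theorem~\ref{thm:free}}
\textit{Converse:} Consider any PIR scheme on $G$. Each long leg contributes at least $1$ to $D$, by the argument for $\alpha_j+\beta_j\geq1$ above. Now regard all messages of the long legs as common randomness. The hub and the four short legs then form a scheme on $\mathbb S_5$ that meets the hypotheses of Lemma~\ref{lem:spider}. They contribute at least $\gamma+4p$ to $D$. For $m=4$ and $t=2,3$, \eqref{eq:lines} reads $\gamma+\frac{14}3p\geq\frac83$ and $\gamma+3p\geq2$. Weights $\frac35$ and $\frac25$ give $\gamma+4p\geq\frac{12}5$, which is the bound of Yao and Jafar \cite{YJ}. Hence, $1/\CP(G)\geq\ell+\frac{12}5$.

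\textit{Achievability:} Let $\nu=3^{\ell-1}$ and $L=15\nu$. For each triple $T$ of short legs and each $\omega\in\{0,1,2\}^\ell$, take the row consisting of $T$ and the long legs $j$ with $\omega_j\neq0$. There are $12\nu$ rows. A short leg lies in $9\nu$ of them, and a long leg in $8\nu$. Two long legs share $\frac{16}3\nu$ rows, and any other two legs share $6\nu$. We may thus take
\begin{align}
(x_j,y_j,z_j)=\begin{cases}(6\nu,6\nu,0)&\text{on short legs},\\(7\nu,6\nu,\nu)&\text{on long legs},\end{cases}
\end{align}
and \eqref{eq:legcond} holds with equality. The download is $d=12\nu+24\nu+15\nu\ell=(\ell+\frac{12}5)L$.

By \eqref{eq:count}, $\dim Z\geq(\ell-1)\nu\geq7\nu$. Every row contains an undesired symbol that no other row uses, so $P\cap V_0=\{0\}$. On a long leg, all but $\nu$ symbols of $u_j$ are sums of symbols of two different messages, so $\dim(P\cap V_{u_j})\leq\nu$. Every other server returns at most $7\nu$ symbols. Lemma~\ref{lem:red} applies with $r=\delta=7\nu$, and gives an SPIR scheme with $D=\ell+\frac{12}5$. Since $\CF\leq\CP$, the two capacities are equal.

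\section{Conclusion}\label{sec:concl}
On graph-replicated storage, minimizing the download of SPIR and minimizing its common randomness are different problems. Redundant answers can lower the randomness asymptotically to half of the optimal PIR download, and no scheme goes below that. On large subdivided stars, this saving is incompatible with achieving the capacity. On other spiders, an optimal PIR scheme already has enough redundancy to provide database privacy at no extra download.

Three questions remain. First, Theorem~\ref{thm:tradeoff} leaves an additive gap of $8$, so the exact region of $\mathbb T_m$ is unknown. Second, we do not know whether the second part of Theorem~\ref{thm:general} holds without linearity. Third, on $\mathbb T_m$ one scheme comes within a factor $1+o(1)$ of both optima, and it is open how large this simultaneous loss can be on other graphs.

\end{document}
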